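# Programmatic Strategy Synthesis without Termination Assumptions

Claude

*Autonomous unpublished manuscript*

### Near-Optimal and Optimal Determinizations for Finite Expected Outcomes

**Abstract.** Batz, Biskup, Katoen, and Winkler resolve the nondeterminism of a probabilistic program by keeping the branches that look best according to given loop invariants. For lower bounds, they prove this transformation complete when the postexpectation is bounded and every strategy terminates almost surely. We remove both assumptions. For every pGCL program over countable data, every postexpectation, and every $\varepsilon>0$, there are invariants such that *all* strategies surviving one pass of their transformation achieve a $(1-\varepsilon)$-fraction of the maximal expected outcome, simultaneously from all initial states where that outcome is finite. With two passes, the surviving strategies are moreover exactly optimal from each such state that has an optimal strategy. For given invariants and finite values, a second pass lets us replace the preservation hypothesis of their main theorem by a necessary and sufficient condition. Finally, one pass does not suffice for optimality, and meeting an arbitrary threshold exactly is $\Sigma^1_1$-complete.

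## 1 Introduction

A program with both coin flips and nondeterministic choices describes a decision problem under uncertainty, and strengthening the guards of its choices describes a strategy. Batz, Biskup, Katoen, and Winkler [1] obtain such strengthenings from quantitative loop invariants. Their transformation $\mathsf{atrans}$ propagates the invariants backwards through the program and keeps, at each choice, the branches with the largest preexpectation.

Their main theorem [1, Thm. 6.5] shows that the result meets the lower bound claimed by the invariants, provided a sound verification condition holds and is *preserved* by every further resolution of the nondeterminism. Both of their lower-bound instances require that every strategy of the original program terminates almost surely. Completeness is proved for such programs with bounded postexpectations [1, Sec. 6.2]. We ask:

> *For an arbitrary program, are there loop invariants that steer $\mathsf{atrans}$ to optimal or nearly optimal strategies?*

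*Why the Obvious Invariants Fail.* The following loop, with postexpectation $f=\frac n{n+1}$, is the incompleteness example of [1, Sec. 4.4]:
$$C_{\rm stop}=\texttt{while } c\ne0\to\{\ \texttt{if true}\to\{n:=n+1\}\ \square\ \texttt{true}\to\{c:=0\}\ \}.$$
If $c\neq0$, its maximal expected outcome is $1$, and stopping once $n\ge m$ is nearly optimal for large $m$. Annotate the loop with its exact value, or with the value of this good strategy. In both cases incrementing looks strictly better than stopping, so the transformed loop diverges. Thus the existence of good strategies, known since Ornstein [14], does not by itself provide useful invariants.

*Contributions.* We answer the question without changing $\mathsf{atrans}$.

- **One pass is complete up to $\varepsilon$.** For every program and postexpectation there are invariants for which all surviving strategies achieve a $(1-\varepsilon)$-fraction of the value, wherever the value is finite (Theorem 6.2). This is witnessed by one-step verification conditions.
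- **Two passes are complete for optimality.** With a second annotation to break ties, all surviving strategies are in addition optimal from every state of finite value that has an optimal strategy (Theorem 6.3).
- **An exact replacement for preservation.** If the transformed program has finite values, a given subinvariant can be enforced by a second pass if and only if it lower-bounds those values. For computable rational data, the second annotation can be computed from the first (Theorem 6.1).
- **Matching limits.** One pass is not complete for optimality, and no number of passes is complete for arbitrary thresholds (Proposition 6.5). Whether some determinization terminates with probability at least $1/2$ from all states is $\Sigma^1_1$-complete (Theorem 6.7).

*Limitations and Assumptions.* As in [1], data are countable, choices are binary, and postexpectations are nonnegative. Our completeness theorems promise nothing at states of infinite value; Remark 6.6 explains why. The invariants we construct need not have closed forms, and our computability results give no complexity bounds.

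*Paper Structure.* Section 2 fixes the semantics and Section 3 explains the approach. Section 4 gives our verification condition. Section 5, the technical core, constructs the invariants. Section 6 proves the main results. A case study, related work, and conclusions follow in Sections 7–9.

## 2 Programs, Preexpectations, and Moves

### 2.1 Syntax and Weakest Preexpectations

We use the setting of [1]. A state $\sigma$ assigns nonnegative rationals to countably many variables, almost all of which are zero. Programs are given by
$$\texttt{skip}\ \mid\ x:=E\ \mid\ C_1;C_2\ \mid\ \texttt{if }\varphi_1\to\{C_1\}\,\square\,\varphi_2\to\{C_2\}\ \mid\ \{C_1\}[p]\{C_2\}\ \mid\ \texttt{while }\varphi\to\{C_1\},$$
where $\varphi_1\vee\varphi_2$ is valid and $p$ may depend on the state. Different occurrences of a subprogram are regarded as distinct.

We write $C'\multimap C$, and say that $C'$ *implements* $C$, if $C'$ arises by strengthening the guards of guarded choices so that some branch always stays enabled. It is a *determinization* if exactly one branch is always enabled.

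An *expectation* maps states to $[0,\infty]$. Order and arithmetic are pointwise, $\sqcup$ is the maximum, and $0\cdot\infty=0$. The angelic weakest preexpectation is defined as follows.

| $C$ | $\mathsf{awp}[C]\,(h)$ |
|---|---|
| $\texttt{skip}$ | $h$ |
| $x:=E$ | $h[x\mapsto E]$ |
| $C_1;C_2$ | $\mathsf{awp}[C_1]\,(\mathsf{awp}[C_2]\,(h))$ |
| guarded choice | $[\varphi_1]\cdot\mathsf{awp}[C_1]\,(h)\ \sqcup\ [\varphi_2]\cdot\mathsf{awp}[C_2]\,(h)$ |
| probabilistic choice | $p\cdot\mathsf{awp}[C_1]\,(h)+(1-p)\cdot\mathsf{awp}[C_2]\,(h)$ |
| loop | $\mathrm{lfp}\,X.\ [\neg\varphi]\cdot h+[\varphi]\cdot\mathsf{awp}[C_1]\,(X)$ |

The demonic version $\mathsf{dwp}$ takes the minimum over the enabled branches instead.

We use the following known correspondence [1, Thm. 3.2]. The numbers $\mathsf{awp}[C]\,(f)(\sigma)$ and $\mathsf{dwp}[C]\,(f)(\sigma)$ are the supremum and infimum of the expected reward over all history-dependent randomized strategies of the operational Markov decision process (MDP). A run earns $f$ of its final state, or $0$ if it diverges. A lower bound on $\mathsf{dwp}[C]\,(f)$ therefore holds for all strategies and all implementations of $C$.

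### 2.2 The Angelic Transformation

Fix a program $C$ and a postexpectation $f$. A *loop head* is a pair $(\ell,\sigma)$ of a loop of $C$ and a state. Let $S$ be the countable set of loop heads. An *annotation* is a map $I:S\to[0,\infty]$, that is, one expectation $I_\ell$ per loop. The transformer $\mathsf{awp}^I$, called $\mathsf{awp}^*$ in [1], is defined like $\mathsf{awp}$, except that $\mathsf{awp}^I[\ell]\,(h)=I_\ell$.

For a subprogram $D$, the program $\mathsf{atrans}(D,h)$ is defined recursively [1, Def. 6.1].

- Atomic statements are unchanged.
- In $D_1;D_2$, transform $D_2$ for $h$ and $D_1$ for $\mathsf{awp}^I[D_2]\,(h)$.
- In a loop $\ell$, transform the body for $I_\ell$.
- In either kind of choice, transform both branches for $h$. In a guarded choice, also replace $\varphi_1$ by $\varphi_1\wedge(\varphi_2\Rightarrow\mathsf{awp}^I[D_1]\,(h)\ge\mathsf{awp}^I[D_2]\,(h))$, and $\varphi_2$ symmetrically.

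We write $C^I$ for $\mathsf{atrans}(C,f)$ under the annotation $I$ and call this a *pass*. We have $C^I\multimap C$. A second pass with another annotation $J$ gives $(C^I)^J$.

### 2.3 MDP Semantics at Loop Heads

To treat nested and sequential loops together, we observe executions only at loop heads.

**Definition 2.1.** A *move* over a countable set $S$ is a pair $a=(r_a,P_a)$ of a reward $r_a\in[0,\infty]$ and a finitely supported subdistribution $P_a$ on $S$. Put $P_aX=\sum_tP_a(t)X(t)$ and $a(X)=r_a+P_aX$. A *move system* $A$ assigns to each $s\in S$ a finite nonempty set $A(s)$ of moves. Its operators are
$$\Phi_AX(s)=\max_{a\in A(s)}a(X),\qquad\Theta_AX(s)=\min_{a\in A(s)}a(X),\qquad\Psi_AX(s)=\max_{a\in A(s)}P_aX.$$
Its *value* is $V_A=\sup_n\Phi_A^n0$, and its *guarantee* is $Z_A=\sup_n\Theta_A^n0$. A move is *$I$-greedy* if it maximizes $a(I)$ within its set. The $I$-greedy moves form the subsystem $A^I$. △

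All sums, maxima, and minima here are finite, so $\Phi_A$ and $\Theta_A$ commute with increasing limits. Hence $V_A$ and $Z_A$ are fixed points, and they are the least solutions of $\Phi_AX\le X$ and $\Theta_AX\le X$, respectively. If $B$ is a subsystem of $A$, then $Z_A\le Z_B\le V_B\le V_A$.

A *table* $k$ maps states to finite nonempty sets of moves. Let $k_f(\sigma)=\{(f(\sigma),0)\}$ and $k_\ell(\sigma)=\{(0,\delta_{(\ell,\sigma)})\}$, where $\delta_s$ is the point mass at $s$. Define the table $M[D]k$ as follows.

| $D$ | $(M[D]k)(\sigma)$ |
|---|---|
| $\texttt{skip}$ | $k(\sigma)$ |
| $x:=E$ | $k(\sigma[x\mapsto E(\sigma)])$ |
| $D_1;D_2$ | $(M[D_1]\,(M[D_2]k))(\sigma)$ |
| guarded choice | $\bigcup_{i:\,\sigma\models\varphi_i}(M[D_i]k)(\sigma)$ |
| probabilistic choice | $\{p(\sigma)a_1+(1-p(\sigma))a_2: a_i\in(M[D_i]k)(\sigma)\}$ |
| loop $\ell$ | $k_\ell(\sigma)$ |

Each subprogram has a *continuation table*. That of $C$ is $k_f$, and that of the body of $\ell$ is $k_\ell$. The branches of a choice inherit its table. If $D_1;D_2$ has table $k$, then $D_2$ has $k$ and $D_1$ has $M[D_2]k$.

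For a loop $\ell$ with guard $\varphi$, body $D$, and continuation table $k$, set
$$A_C(\ell,\sigma)=\begin{cases}(M[D]k_\ell)(\sigma)&\text{if }\sigma\models\varphi,\\ k(\sigma)&\text{otherwise.}\end{cases}$$
The *initial moves* are $\mathrm{In}_C=M[C]k_f$. We abbreviate the subscript $A_C$ to $C$. Passing to an implementation can only remove moves.

**Lemma 2.2.** *Let $I$ be an annotation.*

1. *$\mathsf{awp}^I[C]\,(f)(\sigma)=\max_{a\in\mathrm{In}_C(\sigma)}a(I)$.*
2. *$\Phi_CI(\ell,\cdot)=[\varphi]\cdot\mathsf{awp}^I[D]\,(I_\ell)+[\neg\varphi]\cdot h_\ell$, where $\ell$ has guard $\varphi$ and body $D$, and $h_\ell$ is the postexpectation that $\mathsf{atrans}$ passes to $\ell$.*
3. *All moves of $C^I$, including the initial ones, are $I$-greedy moves of $C$. If $\Phi_CI(s)<\infty$, then $A_{C^I}(s)=A_C^I(s)$.*

We call $I$ a *subinvariant* if $I\le\Phi_CI$. By (2), this is the subinvariance condition of [1], imposed on all loops. A *round* is the part of an execution from one loop head to the next, or to termination.

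**Lemma 2.3.**

1. *Under any strategy, given a history ending in a loop head $s$, the expected reward of the next round and the subdistribution of the next loop head form a convex combination of moves in $A_C(s)$. Every move is realized by some strategy. The same holds for initial moves.*
2. *$V_C(s)$ is the supremum of the expected rewards from $s$, and every strategy earns at least $Z_C(s)$ from $s$. Moreover,*
$$\mathsf{awp}[C]\,(f)(\sigma)=\max_{a\in\mathrm{In}_C(\sigma)}a(V_C),\qquad\mathsf{dwp}[C]\,(f)(\sigma)\ge\min_{a\in\mathrm{In}_C(\sigma)}a(Z_C).$$

Both lemmas are proved in Appendix A. Together they give
$$C'\multimap C^I\ \text{ and }\ I\le Z_{C'}\qquad\text{imply}\qquad\mathsf{awp}^I[C]\,(f)\le\mathsf{dwp}[C']\,(f),\tag{1}$$
because every initial move $a$ of $C'$ at $\sigma$ satisfies $a(Z_{C'})\ge a(I)=\mathsf{awp}^I[C]\,(f)(\sigma)$.

## 3 A Bird's Eye View: Invariants that Steer

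### 3.1 Problem Statement

By (1), our task is the following.

> *Given a move system $A$ with finite value, find a subinvariant $I$ with $(1-\varepsilon)V_A\le I\le Z_{A^I}$.*

The invariant both states the bound and selects the moves. Raising it at one loop head can redirect the greedy moves elsewhere.

### 3.2 First Step: Making Delay Unattractive

**Example 3.1.** Consider $C_{\rm stop}$ with $n\in\mathbb N$, and let $\varepsilon=1/m$ for an integer $m\ge2$. Put
$$b(n)=\min\Big\{\frac n{n+1},\ 1-\varepsilon+\frac\varepsilon{n+1}\Big\},\qquad I=[c=0]\cdot b(n)+[c\ne0]\cdot b(n\sqcup m).$$
The function $b$ increases strictly up to $n=m$ and decreases strictly afterwards. Hence $I$ is a subinvariant, and the two guards become $n<m$ and $n\ge m$. The transformed loop earns at least $I$, which is at least a $(1-\varepsilon)$-fraction of the value. △

This invariant deliberately undervalues distant states. In general we construct it in stages. Each stage fixes its values on a larger finite set, in such a way that greedy strategies from one more loop head collect almost all of the promised reward inside that set. Later stages cannot disturb this.

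### 3.3 Second Step: Breaking Ties

Exact optimality leaves no room for undervaluing, and the exact value cannot distinguish progress from idling. We therefore use one pass to remove the moves that lose value and a second pass to force progress. It suffices that the second pass secures *half* of the bound from every loop head: no remaining move loses value, so the other half is eventually collected too.

## 4 Reasoning with Verification Conditions

To certify our invariants we use a Lyapunov condition of a familiar kind, combining ideas from [9, 12, 13]; see Section 8. It is imposed on the *transformed* program.

**Definition 4.1.** A *progress certificate* for $I$ in a move system $B$ is a map $Y:S\to[0,\infty]$, finite wherever $I>0$, such that $\Psi_BY\le Y$ and
$$\text{for every }\delta>0\text{ there is }K\in[0,\infty)\text{ with}\quad I+K\cdot\Psi_BY\le(K+\delta)\cdot Y.$$
For a program $C'$, we mean a certificate in $A_{C'}$. △

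So wherever $I$ is not negligible compared with $Y$, the certificate must decrease in expectation. By Lemma 2.2(2), $\Psi_{C'}Y$ is computed syntactically, using annotation $Y$ and postexpectation $0$. A certificate remains valid if $I$ is decreased or moves are removed.

**Lemma 4.2 (Averaging).** *Suppose $I,Y,R:S\to[0,\infty]$ satisfy, for all $s$ and $a\in B(s)$,*
$$I(s)\le a(I),\qquad P_aY\le Y(s),\qquad I(s)+P_aR\le Y(s)+R(s).$$
*Then $nI\le n\,\Theta_B^n0+nY+R$ for all $n\in\mathbb N$.*

*Proof.* We use induction on $n$; the case $n=0$ is trivial. Write $Z_n=\Theta_B^n0$ and choose $a\in B(s)$ with $a(Z_n)=Z_{n+1}(s)$. Then
$$nI(s)\le nr_a+P_a(nI)\le nZ_{n+1}(s)+nY(s)+P_aR.$$
Add $I(s)$ and apply the third hypothesis. ∎

**Theorem 4.3.** *Let $I$ be a subinvariant of $C$ with a progress certificate in some $C'\multimap C^I$. Then $\mathsf{awp}^I[C]\,(f)\le\mathsf{dwp}[C']\,(f)$.*

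*Proof.* Every $a\in A_{C'}(s)$ satisfies $a(I)=\Phi_CI(s)\ge I(s)$. Lemma 4.2, with $\delta Y$ and $KY$ in place of $Y$ and $R$, gives $I\le Z_{C'}+\delta Y+KY/n$. Where $I>0$, the certificate is finite, so we may let $n\to\infty$ and then $\delta\to0$. Thus $I\le Z_{C'}$, and (1) applies. ∎

## 5 Constructing Invariants for Greedy Strategies

Throughout this section, $A$ is a move system whose value $V$ is finite everywhere, and $\Phi=\Phi_A$. In particular, all rewards are finite. Let $N_n(s)$ be the finite set reachable from $s$ by at most $n$ moves.

### 5.1 Finite Approximations

**Definition 5.1.** A *seed* is a finitely supported map $W:S\to\mathbb Q_{\ge0}$ with $W(s)<\Phi W(s)$ whenever $W(s)>0$. A function $g$ is *grounded* if it is the supremum of the seeds below it. △

The zero function is a seed, and every seed satisfies $W\le\Phi W$.

**Lemma 5.2.**

1. *Seeds are closed under $\sqcup$ and under multiplication by rationals $\gamma\in(0,1]$.*
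2. *If $W$ is a seed and $q$ is rational with $W(s)\le q<\Phi W(s)$, then raising $W(s)$ to $q$ yields a seed.*
3. *Every seed is below $V$.*

*Proof.* Claims (1) and (2) follow from the monotonicity of $\Phi$ and from $\gamma\,\Phi W\le\Phi(\gamma W)$. If (3) fails, then $W-V$ has a positive maximum $m$, attained at some $s$ in the support of $W$. This gives $W(s)<\Phi W(s)\le\Phi V(s)+m=W(s)$, a contradiction. ∎

If a nonempty family $\mathcal W$ of seeds is closed under $\sqcup$, then its members approximate $U=\sup\mathcal W$ arbitrarily well on any finite set. Consequently $\Phi U=\sup_{W\in\mathcal W}\Phi W$.

**Lemma 5.3.** *The value $V$ is grounded. So is every $g$ with $0\le g\le V$ and $g(s)\le a(g)$ for all $s$ and all $a\in A(s)$.*

*Proof.* For $0\le g\le V$, let $X$ be the supremum of the seeds below $g$. We first show $X\ge\min(g,\Phi X)$. Otherwise, choose $s$ and a rational $q$ with $X(s)<q<\min(g(s),\Phi X(s))$. Some seed $W\le g$ has $\Phi W(s)>q$. Raising $W(s)$ to $q$ contradicts the definition of $X$.

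If $g=V$, then $\Phi X\le V$, so $\Phi X\le X$ and hence $V\le X$.

For the second claim, put $H=V-g+X$, so that $0\le H\le V$. If $X(s)=g(s)$, then $\Phi H(s)\le V(s)=H(s)$. Otherwise $\Phi X(s)\le X(s)$, and every $a\in A(s)$ satisfies
$$a(H)=a(V)-a(g)+a(X)\le H(s).$$
Thus $\Phi H\le H$. It follows that $V\le H$, which means $g\le X$. ∎

### 5.2 From Finite Approximations to Invariants

Fix a grounded $g$ and a rational $\gamma\in(0,1)$. A *stage* is a pair $(W,F)$ of a seed and a finite set $F\subseteq S$ such that $W(t)>\gamma g(t)$ for all $t\in F$ with $g(t)>0$. A stage $(W',F')$ *extends* it if $F\subseteq F'$, $W\le W'$, and $W'=W$ on $F$.

**Lemma 5.4 (Extension).** *For every stage $(W,F)$, every $s\in S$, and every $\eta>0$, there are an extension $(W',F')$ and $n\ge1$ with*
$$N_n(s)\subseteq F'\qquad\text{and}\qquad W'(s)\le\big(\Theta_{A^{W'}}^n0\big)(s)+\eta.$$

*Proof.* *Step 1: an upper envelope.* Since $F$ is finite, there are rationals $\gamma<\gamma'<\gamma''\le1$ with $W\ge\gamma''g$ on $F$. Put $d=\gamma''-\gamma'$. Let $\mathcal W$ be the family of seeds that are at least $W$ and agree with $W$ on $F$. It contains $W$ and is closed under $\sqcup$. Its supremum $U$ satisfies
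$$\gamma''g\le U\le V,\qquad\Phi U(t)\le U(t)\quad\text{for }t\notin F.\tag{2}$$
For the lower bound, note that $W\sqcup\gamma''X\in\mathcal W$ for every seed $X\le g$. For the last inequality, suppose $U(t)<q<\Phi U(t)$ with $q$ rational and $t\notin F$. Then Lemma 5.2(2) raises some member of $\mathcal W$ to $q$ at $t$, which contradicts the definition of $U$.

*Step 2: the extension.* Choose $\theta>0$ with $\theta(1+V(s))/d\le\eta/2$. There is $W_1\in\mathcal W$ such that
$$U(s)-W_1(s)\le\theta,\qquad P_a(U-W_1)\le\theta\big(\Phi W_1(t)-W(t)\big)\quad\text{for }t\in F,\ a\in A(t).\tag{3}$$
The first inequality holds for any sufficiently good approximation of $U$. For the second, fix $t\in F$.

- If $\Phi U(t)>W(t)$, let $W_1$ approach $U$ on $N_1(t)$. The left side tends to $0$ and the right side to a positive number.
- Otherwise $\Phi W(t)\le\Phi U(t)\le W(t)$. Since $W$ is a seed, this forces $W(t)=\Phi U(t)=0$, and both sides vanish.

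Each of these finitely many inequalities persists when $W_1$ is increased within $\mathcal W$. So a single $W_1$ satisfies them all.

Now make the following choices, in this order.

- Choose $K>0$ with $W_1\le K(\Phi W_1-W_1)$ on the finite support of $W_1$.
- Choose $n\ge1$ with $KV(s)/n\le\eta/2$, and put $F'=F\cup N_n(s)$.
- Choose a seed $X\le g$ with $\gamma'X(t)>\gamma g(t)$ for all $t\in F'$ with $g(t)>0$.

Put $W'=W_1\sqcup\gamma'X$. On $F$ we have $\gamma'X\le W$, so $W'\in\mathcal W$. Hence $(W',F')$ is a stage extending $(W,F)$, and (3) holds with $W'$ in place of $W_1$.

*Step 3: the greedy moves.* Define the finite nonnegative functions
$$D=\Phi W'-W',\qquad L=U-W',\qquad R=V-W'.$$
Let $a\in A(t)$ be $W'$-greedy, so that $a(W')=W'(t)+D(t)$. Then
$$P_aR\le R(t)-D(t),\qquad P_aL\le L(t)+\theta D(t).\tag{4}$$
The first inequality follows from $P_aR=a(V)-a(W')$ and $a(V)\le V(t)$. For $t\notin F$, the second follows from $P_aL=a(U)-a(W')$ and (2). For $t\in F$, it follows from (3).

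We also have, everywhere,
$$W'\le L/d+KD.\tag{5}$$
Indeed, if $W'(t)\le\gamma'g(t)$, then (2) gives $L(t)\ge d\,g(t)\ge d\,W'(t)$. Otherwise $W'(t)=W_1(t)>0$, and $KD(t)\ge K(\Phi W_1(t)-W_1(t))\ge W'(t)$.

Put $Y=(L+\theta R)/d$. By (4) and (5), every $W'$-greedy $a\in A(t)$ satisfies
$$P_aY\le Y(t),\qquad W'(t)+P_a(KR)\le Y(t)+KR(t).$$
Lemma 4.2, applied to $A^{W'}$, yields
$$W'(s)\le\big(\Theta^n_{A^{W'}}0\big)(s)+Y(s)+KR(s)/n.$$
Finally, $Y(s)\le\theta(1+V(s))/d\le\eta/2$ and $KR(s)/n\le\eta/2$. ∎

A move system is *computable* if its moves have rational entries and can be listed from $s$ by an algorithm. The *cut* of $g$ is the set $\{(t,q)\in S\times\mathbb Q:g(t)\le q\}$.

**Theorem 5.5.** *Let $A$ have finite value $V$, let $g$ be grounded, and let $\gamma\in(0,1)$ be rational. There is $I:S\to\mathbb Q_{\ge0}$ with*
$$I\le\Phi I\qquad\text{and}\qquad\gamma g\le I\le Z_{A^I}\le V.$$
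*If $A$ is computable, such an $I$ can be computed, uniformly, from the cut of $g$.*

*Proof.* Assume $S\ne\emptyset$, and let $s_1,s_2,\dots$ list every element of $S$ infinitely often. Start from the stage $(W_0,F_0)=(0,\emptyset)$. Obtain $(W_j,F_j)$ and $n_j$ from the previous stage by Lemma 5.4, with $s=s_j$ and $\eta=1/j$.

The sets $F_j$ exhaust $S$. So $W_j$ increases to a function $I$ that agrees with $W_j$ on $F_j$. Hence $I$ is rational-valued and $I\ge\gamma g$. From $W_j\le\Phi W_j\le\Phi I$ we get $I\le\Phi I$.

The number $(\Theta^n_{A^X}0)(s)$ depends only on the $X$-greedy moves on $N_{n-1}(s)$, hence only on the values of $X$ on $N_n(s)$. Since $I=W_j$ on $N_{n_j}(s_j)$,
$$I(s_j)\le\big(\Theta^{n_j}_{A^I}0\big)(s_j)+1/j\le Z_{A^I}(s_j)+1/j.$$
Every $s$ occurs infinitely often, so $I\le Z_{A^I}$.

For computability, note that each candidate $(W_j,F_j,n_j)$ is a finite object. All requirements on it are decidable, except the conditions "$g(t)=0$ or $W_j(t)>\gamma g(t)$". These are semidecidable from the cut of $g$. Lemma 5.4 applies to *every* stage, so a dovetailed search always finds the next one. To compute $I(t)$, run the search until $t\in F_j$. ∎

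### 5.3 From a Fraction of the Bound to the Whole Bound

The next lemma uses a classical argument, known for bounded expectations from [11, 6].

**Lemma 5.6.** *Let $B$ be a subsystem of $A$, and let $g\ge0$ satisfy $g(s)\le a(g)$ for all $s$ and $a\in B(s)$. If $\gamma g\le Z_B$ for some $\gamma>0$, then $g\le Z_B$.*

*Proof.* At each $s$, choose a move with $a(Z_B)=Z_B(s)$. These moves form a reward vector $r$ and a substochastic matrix $P$ with
$$Z_B=\sum_{k<n}P^kr+P^nZ_B\quad\text{for all }n.$$
The function $H=\sum_kP^kr$ satisfies $\Theta_BH\le r+PH=H$, so $Z_B\le H$. As $Z_B$ is finite, it follows that $P^nZ_B\to0$. Finally,
$$g\le\sum_{k<n}P^kr+P^ng\le Z_B+P^nZ_B/\gamma,$$
and we let $n\to\infty$. ∎

**Lemma 5.7.** *Let $B$ be a subsystem of $A$ with $\gamma V\le Z_B$ for some $\gamma\in(0,1)$. Then $V$ has a finite progress certificate in $B$.*

*Proof.* Put $u_n=\Psi_B^nV$. Since $\Psi_BV\le V$, this sequence decreases to a limit $u$. By finite branching, $\Psi_Bu=u$.

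We have $\Theta_B^n0+u_n\le V$ by induction on $n$. Indeed, if $a\in B(s)$ attains $u_{n+1}(s)=P_au_n$, then
$$(\Theta_B^{n+1}0)(s)+u_{n+1}(s)\le a(\Theta_B^n0+u_n)\le a(V)\le V(s).$$
Thus $u\le V-Z_B\le(1-\gamma)V$. Applying $\Psi_B^n$ gives $u\le(1-\gamma)u_n$ for all $n$, so $u=0$.

Enumerate $S$ and choose $n_1<n_2<\cdots$ with $u_{n_k}\le2^{-k}$ on the first $k$ elements. Let $w_n=2^{-n}+1$ if $n$ is some $n_k$, and $w_n=2^{-n}$ otherwise. Then $Y=\sum_nw_nu_n$ is finite, and
$$Y-\Psi_BY\ge\sum_nw_n(u_n-u_{n+1})\ge0.$$
Given $\delta>0$, choose $N$ with $\sum_{n\le N}w_n\ge1/\delta$. Then $u_N\le\delta Y$, and
$$V=u_N+\sum_{n<N}(u_n-u_{n+1})\le\delta Y+2^N(Y-\Psi_BY).$$
So $K=2^N$ works. ∎

## 6 Determinizations without Termination Assumptions

We return to a program $C$ and a postexpectation $f$. Call $(C,f)$ *effective* if its guards are decidable and its expressions, its probabilities, and $f$ are computable rational-valued functions. Our first result starts from a given annotation, like [1, Thm. 6.5].

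**Theorem 6.1.** *Let $I$ be a subinvariant of $C$, and assume that $V_{C^I}$ is finite at all loop heads. The following are equivalent:*

1. *$I\le V_{C^I}$.*
2. *For some annotation $J$, every strategy of $(C^I)^J$ earns at least $I(s)$ from every loop head $s$.*

*In that case, $J$ can be chosen so that also*
$$\mathsf{awp}^I[C]\,(f)\le\mathsf{dwp}[(C^I)^J]\,(f).$$
*If $(C,f)$ is effective and $I$ is a computable rational-valued function, then $J$ can be computed from $C$, $f$, and $I$, and the guards of $(C^I)^J$ are decidable.*

*Proof.* Condition (2) gives $I\le V_{(C^I)^J}\le V_{C^I}$.

Conversely, assume (1) and let $B=A_{C^I}$. By Lemma 2.2(3), every $a\in B(s)$ satisfies $a(I)=\Phi_CI(s)\ge I(s)$. So $I$ is grounded in $B$ by Lemma 5.3. Theorem 5.5 gives a rational-valued $J$ with $I/2\le Z_{B^J}$. Lemma 5.6 improves this to $I\le Z_{B^J}\le Z_{(C^I)^J}$. Now Lemma 2.3(2) and implication (1) of Section 2.3 give both conclusions.

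In the effective case, $B$ is computable and the cut of $I$ is decidable. Hence $J$ is computable, and the new guards compare computable rationals. ∎

Condition (1) is an *angelic* lower bound on the single program $C^I$. It may be established by any sound rule, for instance by $\omega$-invariants [18], whether or not that rule is preserved under implementations. Compared with [1, Thm. 6.5], the price is the finiteness assumption and a second pass.

### 6.1 Completeness

Write $V=V_C$ and $S^\circ=\{s:V(s)<\infty\}$. Every move at $s\in S^\circ$ satisfies $a(V)<\infty$ and is thus supported in $S^\circ$. The same holds for the initial moves at a state with $\mathsf{awp}[C]\,(f)(\sigma)<\infty$. So $A_C$ restricts to a move system $A$ on $S^\circ$ with finite value $V$.

We construct annotations and certificates on $S^\circ$ and extend them by $0$ and $\infty$, respectively. Subinvariance and the conditions of Definition 4.1 then hold trivially outside $S^\circ$.

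**Theorem 6.2 (One pass).** *For every $C$, $f$, and $\varepsilon\in(0,1)$, there is a subinvariant $I$ with a progress certificate in $C^I$ such that*
$$(1-\varepsilon)\cdot\mathsf{awp}[C]\,(f)\ \le\ \mathsf{awp}^I[C]\,(f)\ \le\ \mathsf{dwp}[C^I]\,(f)$$
*at every state where $\mathsf{awp}[C]\,(f)$ is finite.*

*Proof.* Choose a rational $\gamma\in[1-\varepsilon,1)$. By Lemma 5.3 and Theorem 5.5, there is a subinvariant $I$ with $\gamma V\le I\le Z_{A^I}\le V$ on $S^\circ$. Lemma 5.7 gives a certificate for $V$ in $A^I$, hence one for $I$ in $C^I$. Theorem 4.3 now gives the second inequality. The first holds because $a(I)\ge\gamma\,a(V)$ for every move supported in $S^\circ$. ∎

**Theorem 6.3 (Two passes).** *For every $C$, $f$, and $\varepsilon\in(0,1)$, there are a subinvariant $I$ and an annotation $J$ such that $I$ has a progress certificate in $C'=(C^I)^J$ and the following hold at every state $\sigma$ where $\mathsf{awp}[C]\,(f)$ is finite:*

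1. *$(1-\varepsilon)\cdot\mathsf{awp}[C]\,(f)\le\mathsf{awp}^I[C]\,(f)\le\mathsf{dwp}[C']\,(f)$.*
2. *If some strategy of $C$, possibly randomized and history-dependent, is optimal from $\sigma$, then $\mathsf{awp}[C]\,(f)=\mathsf{awp}^I[C]\,(f)=\mathsf{dwp}[C']\,(f)$.*

*Proof.* Let $O\subseteq S^\circ$ be the set of loop heads from which an optimal strategy exists, and let $Q=S^\circ\setminus O$. Call a move *tight* if it is $V$-greedy and supported in $O$.

*Step 1: tight moves suffice on $O$.* Take an optimal strategy from $s\in O$. By Lemma 2.3(1), its first round is a convex combination $(r,P)=\sum_a\lambda_aa$ with all $\lambda_a>0$. Its expected reward $V(s)$ is at most
$$r+PV=\sum_a\lambda_a\,a(V)\le V(s)<\infty.$$
So equality holds throughout. Therefore the strategy continues optimally after every first round of positive probability, and every move in the combination is tight. The same argument yields a tight initial move at every state $\sigma$ as in claim (2).

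Let $T$ be the system of tight moves on $O$. By induction on $n$, an optimal strategy from $s\in O$ earns at most $(\Phi_T^n0)(s)$ within $n$ rounds. Hence $V_T=V$ on $O$.

*Step 2: the first annotation.* Define a system $\hat A$ on $Q$ by replacing each move $a$ with
$$\hat a=\Big(r_a+\sum_{t\in O}P_a(t)V(t),\ \ P_a|_Q\Big).$$
Its value is $V|_Q$. Indeed, $V|_Q$ is a fixed point of $\Phi_{\hat A}$, so $V_{\hat A}\le V|_Q$. Conversely, the function $H$ that equals $V_{\hat A}$ on $Q$ and $V$ on $O$ satisfies $\Phi_AH\le H$, so $V\le H$.

By Lemma 5.3 and Theorem 5.5, there is $\hat I\le\Phi_{\hat A}\hat I$ with $(1-\varepsilon)V\le\hat I\le Z_{\hat A^{\hat I}}\le V$ on $Q$. Let $I$ equal $\hat I$ on $Q$ and $V$ on $O$.

For moves at loop heads in $Q$ we have $a(I)=\hat a(\hat I)$. At $s\in O$, every tight move satisfies $a(I)=V(s)\ge\Phi_AI(s)$. Hence $I$ is a subinvariant, and all tight moves are $I$-greedy.

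*Step 3: the second annotation.* By Lemma 2.2(3), the moves of $C^I$ on $S^\circ$ are exactly those of $B=A^I$. Since $B$ contains all tight moves, Step 1 gives $V_B=V=I$ on $O$. Consequently, for $s\in Q$,
$$V_B(s)=\max_{a\in B(s)}\hat a(V_B|_Q)\ge\Theta_{\hat A^{\hat I}}(V_B|_Q)(s).$$
It follows that $V_B\ge Z_{\hat A^{\hat I}}\ge I$ on $Q$. Thus $I\le V_B$ on all of $S^\circ$.

Apply Theorem 5.5 to $B$ with $g=V_B$ and $\gamma=1/2$ to obtain $J$. Lemma 5.7 gives a certificate for $V_B$ in $B^J$, hence one for $I$ in $C'$.

Claim (1) now follows as in Theorem 6.2. For claim (2), a tight initial move satisfies $a(I)=a(V)=\mathsf{awp}[C]\,(f)(\sigma)$. So at $\sigma$,
$$\mathsf{awp}[C]\,(f)\le\mathsf{awp}^I[C]\,(f)\le\mathsf{dwp}[C']\,(f)\le\mathsf{awp}[C]\,(f).\qquad∎$$

### 6.2 Computability

**Corollary 6.4.** *Let $(C,f)$ be effective, with $V_C$ finite at all loop heads.*

1. *In Theorem 6.2, the guards of $C^I$ can be made decidable relative to the halting problem. They can be made decidable if $V_C$ is a computable rational-valued function.*
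2. *Suppose $f=1$ and $V_C=1$, so that termination probabilities arbitrarily close to $1$ are achievable from every loop head. Then one can compute, from $C$ alone, an implementation with decidable guards all of whose strategies terminate almost surely.*

*Proof.* We have $V_C(s)\le q$ if and only if $(\Phi_C^n0)(s)\le q$ for all $n$. So the cut of $V_C$ is $\Pi^0_1$, and (1) follows from Theorem 5.5. For (2), apply Theorem 6.1 to $I=1$, for which $C^I=C$. ∎

The oracle in (1) cannot be dropped. Consider a choice between reward $1/2$ and simulating a given machine for reward $1$. For $\varepsilon<1/2$, any determinization that earns a $(1-\varepsilon)$-fraction of the value decides whether the machine halts.

### 6.3 Limits of Completeness

For a rational-valued function $h$, let $C_h$ be the following program, with postexpectation $f=z$.

```
if true → { z := y }
 □ true → { y := 0;
            while c ≠ 0 → { if true → { n := n+1 }
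                             □ true → { c := 0; z := h(n) } } }
```

Put $w=[c\ne0]\cdot h(n)+[c=0]\cdot z$ and $g=y\sqcup w$. One determinization earns exactly $g$: take the first branch if $y\ge w$, and stop the loop immediately.

**Proposition 6.5.** *Let $I$ be any annotation.*

1. *For $h=1$, the threshold $g$ equals $\mathsf{awp}[C_h]\,(f)$, but $g\le\mathsf{dwp}[C_h^I]\,(f)$ fails. So one pass is not complete for optimality.*
2. *For $h(n)=\frac n{n+1}$, even $g\le\mathsf{awp}[C_h^I]\,(f)$ fails. So the first pass discards every determinization that meets $g$.*

*Proof.* Suppose $g\le\mathsf{awp}[C_h^I]\,(f)$, since otherwise there is nothing to show. Let $\sigma(y)=0$, and write $I(\sigma)$ for the annotation of the loop. Consider the initial states $\sigma[y\mapsto x]$ for rational $x$.

If $I(\sigma)<x<w(\sigma)$, only the first branch survives, and it misses $g$. Hence $I(\sigma)\ge w(\sigma)$. If $\sigma(c)=0$ and $\sigma(z)<x<I(\sigma)$, only the second branch survives, and it misses $g$. Hence $I(\sigma)=\sigma(z)$ whenever $\sigma(c)=0$.

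So inside the loop, incrementing has preexpectation at least $h(n+1)$, and stopping has preexpectation $h(n)$. Start from $y=0$ and $c=n=1$, where $g>0$. In case (1), entering the loop and incrementing forever survives the pass and earns $0$. In case (2), stopping is removed, so all strategies earn $0$, contrary to our supposition. ∎

**Remark 6.6.** Finiteness is needed in Theorems 6.2 and 6.3. For $C_{\rm stop}$ with $f=n+1$ and $c\neq0$, the value is infinite, but every determinization earns a finite amount.

It is also needed in Theorem 6.1, by a variant of an example of Ornstein [14]. Take $f=n+1$ and
$$\texttt{while }c\ne0\to\big\{\{c:=0\}\,[\tfrac1{(m+2)^2}]\,\{m:=m+1\}\big\};\ m:=0;\ n:=0;\ c:=1;\ C_{\rm stop}.$$
The subinvariant $I=1$ satisfies $C^I=C$ and $I\le V_C$. Start a determinization with $c=1$ and all variables other than $c$ and $m$ equal to zero. It reaches $C_{\rm stop}$ with probability at most $1/(m+1)$, and always in the same state. So it earns less than $1$ for large $m$. △

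At states of finite value, Theorems 6.2 and 6.3 handle thresholds with a uniform relative margin, as well as the optimal threshold whenever it is attainable. For arbitrary thresholds, no method that produces arithmetically definable guards can be complete.

**Theorem 6.7.** *For programs with primitive recursive guards, expressions, and probabilities, it is $\Sigma^1_1$-complete whether some determinization terminates with probability at least $1/2$ from every state. Hardness holds already for programs with $\mathsf{awp}[C]\,(1)>1/2$ everywhere. For one such program, a suitable determinization exists, but none has hyperarithmetical guards.*

*Proof.* A determinization is given by finitely many sets of states, and the required property is arithmetical in these sets. So the problem is in $\Sigma^1_1$.

For hardness we use two results of Kleene [15, Ch. 16]. First, it is $\Sigma^1_1$-complete whether a primitive recursive tree $T\subseteq\mathbb N^*$ has an infinite path. Second, some such tree has an infinite path but no hyperarithmetical one.

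Call a nonempty sequence $u$ *blocking* if no $\tau\in T$ of the same length satisfies $\tau_i\le u_i$ for all $i$. This property is primitive recursive. Let $h(n)=\frac{n+1}{n+2}$, and let `survive(p)` skip with probability $p$ and diverge otherwise. In the following program, $u$ holds the code of a sequence, and ill-formed accesses return $0$.

```
if ¬blocking(u) → { skip }
 □  blocking(u) → {
      i := 0; c := 1;
      while c ≠ 0 → { if i+1 < |u| → { i := i+1 } □ true → { c := 0 } };
      survive( 1 / (2·h(u_i + 1)) );
      u := 0; n := 0; c := 1;
      while c ≠ 0 → { if true → { n := n+1 } □ true → { c := 0 } };
      survive( h(n) ) }
```

For blocking $u$, choosing $i$ and $n$ gives termination probability $h(n)/(2h(u_i+1))$. This is at least $1/2$ exactly if $n>u_i$, and it exceeds $1/2$ for large $n$.

Suppose $T$ has an infinite path $x$. Every blocking $u$ then has an index $i$ with $x_i>u_i$. Choosing the first such $i$, and then $n=x_i$, defines a suitable determinization.

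Conversely, take a suitable determinization. Run its second loop from the state with the given $i$, with $c=1$, and with all other variables zero. Let $x_i$ be the final value of $n$, or $0$ if the loop diverges. Now start the whole program with a blocking $u$ and all other variables zero. The bound $1/2$ forces $x_i>u_i$ for the chosen $i$.

Hence no prefix of $x$ is blocking. The finitely branching tree of all $\tau\in T$ that lie pointwise below $x$ is therefore infinite. By König's lemma it has an infinite path. Its leftmost path is arithmetical in $x$, hence in the guards. Kleene's results now give all claims. ∎

## 7 Case Study: A Gamble that May Never End

A gambler has debt $x\in\mathbb N$ and receives a prize $y$ once the debt is cleared. In each round she may wait, place an unfavorable bet, or give up two thirds of the prize to clear one unit of debt. The postexpectation is $f=y$, and the ternary choice abbreviates nested binary ones.

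```
while x > 0 → { if true → { skip }
                 □ true → { {x := x-1} [1/3] {x := x+1} }
                 □ true → { x := x-1; y := y/3 } }
```

Some strategies diverge, so neither lower-bound instance of [1] applies.

Take $I=y\cdot2^{-x}$. The three branches have preexpectations $I$, $I$, and $\frac23I$. Thus $I$ is a fixed point of $\Phi_C$, and $V_C\le I$. For $y>0$, the first pass removes the third branch but still permits waiting forever.

Now take $J=y\cdot3^{-x}$. Waiting and betting have preexpectations $J$ and $\frac{11}9J$. For $y>0$, the second pass therefore keeps only the bet.

The function $Y=(3x+1)\cdot I$ is a progress certificate with $K=1$. For $x,y>0$, the expected next value of $Y$ is
$$\big(\tfrac23(3x-2)+\tfrac13(3x+4)\big)\cdot I=Y-I,$$
and the cases $x=0$ and $y=0$ are immediate. By Theorem 4.3, every implementation of $(C^I)^J$ earns $y\cdot2^{-x}$ and is optimal. For $y>0$, these implementations diverge with probability $1-2^{-x}$.

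## 8 Related Work

*Programmatic and Permissive Strategy Synthesis.* The transformation and the problem are due to Batz et al. [1]. Verscht et al. [18] extend the approach to multiple objectives, using [1] for the resulting single-objective problems. Their subinvariant rules assume demonic termination, while their $\omega$-invariants give lower bounds for all loops. For finite MDPs, Chatterjee et al. [3] combine value-nondecreasing actions with a ranking function. Our two passes divide the work in the same way, which goes back to the thrifty and equalizing strategies of Dubins and Savage [4]. Baier et al. [2] use certificates as permissive strategies in finite stochastic games.

*Strategies in Countable MDPs.* For finite values, the existence of uniformly near-optimal memoryless strategies is Ornstein's theorem [14]. For extensions, including memoryless strategies that are optimal wherever an optimal strategy exists, see [17, 7]. We do not claim these existence statements. Our stagewise construction is inspired by Ornstein's, which fixes *actions* on growing sets. We can fix only *numbers*, and must control every action that these numbers make greedy. Lemma 5.4 and Theorem 5.5 provide this control and are, to our knowledge, new.

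*Proof Rules for Lower Bounds.* Hark et al. [6] derive lower bounds from optional stopping. Our seeds are close to the scaled submartingales of Takisaka et al. [16] and to guard strengthening [5]. Definition 4.1 with $\delta=0$ is essentially the ranking condition of Kura, Unno, and Tsukada [9]. The slack $\delta$ lets progress weaken where the certificate is large, as in the termination rule of [12]. The summation along a sparse sequence in Lemma 5.7 follows [13]; see also [10]. Such rules verify a given invariant. Our completeness theorems show that invariants inducing good strategies exist.

## 9 Conclusion & Future Work

At states of finite value, the transformation of [1] needs neither termination nor boundedness assumptions. One pass achieves any fixed fraction of the value below one, and two passes achieve the value wherever a strategy does.

It remains open which program classes admit such invariants in a tractable template language. An extension to programs with an additional adversary would need memory, since uniformly near-optimal memoryless strategies can fail to exist in finitely branching games [8].

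## References

1. K. Batz, T. J. Biskup, J.-P. Katoen, T. Winkler. Programmatic Strategy Synthesis: Resolving Nondeterminism in Probabilistic Programs. *PACMPL* 8 (POPL), Article 93, 2024. arXiv:2311.06889.
2. C. Baier, D. Cauquil, C. Chau, S. Klüppelholz, A.-K. Schmuck. Towards Actionable Strategy Certificates in Stochastic Parity Games. arXiv:2609.08529, 2026.
3. K. Chatterjee, T. Quatmann, M. Schäffeler, M. Weininger, T. Winkler, D. Zilken. Fixed Point Certificates for Reachability and Expected Rewards in MDPs. *TACAS*, 2025. arXiv:2501.11467.
4. L. E. Dubins, L. J. Savage. *How to Gamble If You Must.* McGraw-Hill, 1965.
5. S. Feng, M. Chen, H. Su, B. L. Kaminski, J.-P. Katoen, N. Zhan. Lower Bounds for Possibly Divergent Probabilistic Programs. *PACMPL* 7 (OOPSLA1), 2023.
6. M. Hark, B. L. Kaminski, J. Giesl, J.-P. Katoen. Aiming Low Is Harder: Induction for Lower Bounds in Probabilistic Program Verification. *PACMPL* 4 (POPL), 2020.
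7. S. Kiefer, R. Mayr, M. Shirmohammadi, P. Totzke. Transience in Countable MDPs. arXiv:2012.13739, 2020.
8. S. Kiefer, R. Mayr, M. Shirmohammadi, P. Totzke. Strategy Complexity of Reachability in Countable Stochastic 2-Player Games. arXiv:2203.12024, 2022.
9. S. Kura, H. Unno, T. Tsukada. Supermartingales for Unique Fixed Points: A Unified Approach to Lower Bound Verification. *PACMPL* 10 (PLDI), Article 270, 2026.
10. R. Majumdar, V. R. Sathiyanarayana. Sound and Complete Proof Rules for Probabilistic Termination. *PACMPL* 9 (POPL), 2025.
11. A. McIver, C. Morgan. *Abstraction, Refinement and Proof for Probabilistic Systems.* Springer, 2005.
12. A. McIver, C. Morgan, B. L. Kaminski, J.-P. Katoen. A New Proof Rule for Almost-Sure Termination. *PACMPL* 2 (POPL), 2018.
13. J.-F. Mertens, E. Samuel-Cahn, S. Zamir. Necessary and Sufficient Conditions for Recurrence and Transience of Markov Chains, in Terms of Inequalities. *J. Appl. Probab.* 15, 1978.
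14. D. Ornstein. On the Existence of Stationary Optimal Strategies. *Proc. Amer. Math. Soc.* 20, 563–569, 1969.
15. H. Rogers. *Theory of Recursive Functions and Effective Computability.* McGraw-Hill, 1967.
16. T. Takisaka, Y. Oyabu, N. Urabe, I. Hasuo. Ranking and Repulsing Supermartingales for Reachability in Randomized Programs. *ACM TOPLAS* 43(2), 2021.
17. J. van der Wal. On Stationary Strategies in Countable State Total Reward Markov Decision Processes. *Math. Oper. Res.* 9(2), 1984.
18. L. Verscht, H. Mertens, K. Batz, S. Junges, B. L. Kaminski, J.-P. Katoen. Multiobjective Preexpectation Reasoning for Probabilistic Programs. arXiv:2608.13268, 2026.

## A Omitted Proofs

### A.1 Proof of Lemma 2.2

For a table $k$, put $\bar k(\sigma)=\max_{a\in k(\sigma)}a(I)$. Call a table $k'$ a *reduct* of $k$ if each $k'(\sigma)$ consists of $I$-greedy moves of $k(\sigma)$ and contains all of them whenever $\bar k(\sigma)<\infty$. We prove two claims by induction on $D$:

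- (a) $\overline{M[D]k}=\mathsf{awp}^I[D]\,(\bar k)$.
- (b) If $k'$ is a reduct of $k$, then $M[\mathsf{atrans}(D,\bar k)]k'$ is a reduct of $M[D]k$.

*Atomic statements.* Both claims are immediate.

*Loops.* For a loop $\ell$, both tables are $k_\ell$, and $\bar k_\ell=I_\ell$.

*Sequential composition.* Apply the induction hypothesis to $D_2$ with $k$, and then to $D_1$ with $M[D_2]k$.

*Guarded choice.* The maximum over a union is the largest of the maxima, which gives (a). The greedy moves of the union are the greedy moves of those enabled branches that attain this maximum. By (a) for the branches, these are exactly the branches whose strengthened guards hold. This gives (b).

*Probabilistic choice.* If $p(\sigma)\in\{0,1\}$, only one branch contributes. Otherwise, the two summands of $p(\sigma)a_1(I)+(1-p(\sigma))a_2(I)$ are maximized independently. This gives (a) and shows that combinations of greedy moves are greedy. If the maximum is finite, only such combinations attain it. This gives (b).

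An induction from $C$ down to its subprograms now shows two facts. If a subprogram has continuation table $k$ in $C$, then $\mathsf{atrans}$ passes $\bar k$ to it. Moreover, its continuation table in $C^I$ is a reduct of $k$. All three assertions of the lemma follow from these facts, (a), and (b). ∎

### A.2 Proof of Lemma 2.3

From a program point and a state $\sigma$, a strategy produces a pair: the expected reward for terminating before the next loop head, and the subdistribution of that loop head. Say that a table $k$ *describes* the point if, for all $\sigma$, every such pair is a convex combination of moves in $k(\sigma)$, and every move in $k(\sigma)$ is such a pair.

The end of $C$ is described by $k_f$. The points just before a loop $\ell$ and at the end of its body are described by $k_\ell$. If $k$ describes the point after $D$, then $M[D]k$ describes the point before $D$, by induction on $D$. Only the choices need comment. At a guarded choice, a strategy randomizes among the enabled branches. At a probabilistic choice, it may continue independently in the two branches, and
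$$p\sum_i\lambda_ia_i+(1-p)\sum_j\mu_jb_j=\sum_{i,j}\lambda_i\mu_j\big(pa_i+(1-p)b_j\big).$$
This proves (1).

By (1) and induction on $n$, the expected reward that a strategy earns within $n$ rounds from $s$ lies between $(\Theta_C^n0)(s)$ and $(\Phi_C^n0)(s)$, and the upper bound is attained. Every terminating run has finitely many rounds. Monotone convergence therefore gives the claims about $V_C$ and $Z_C$. Applying (1) to the initial moves, together with the operational characterization of $\mathsf{awp}$ and $\mathsf{dwp}$ from Section 2.1, gives the two formulas. ∎
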